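# BEYOND THE CONVEX MODEL: UNIQUENESS AND COMPLEXITY DICHOTOMIES FOR THE STOCHASTIC USER EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic user equilibrium (SUE) is a convex program in the link travel times when the perception errors are additive, that is, when their law does not depend on those times. In this paper, we determine what happens without this assumption, on networks with prescribed path sets and BPR costs of exponent $p$. For independent link perceptions with smoothly varying densities, the SUE is unique on every network if and only if the errors are additive. For every other such law, including the probit model with variance proportional to travel time, approximating an SUE is PPAD-hard for every $p>0$, even under arbitrarily mild congestion. For choice probabilities that are positive $C^1$ functions of the path costs, we give a formula for a threshold $p^*$ such that the SUE is unique on every network exactly when $p\le p^*$. For $p<p^*$, polynomially many network loadings suffice to compute it. For $p>p^*$, the problem is PPAD-hard if the probabilities have closed form and their Jacobians are not all symmetric. The weibit model with shape $\beta$ and an unrestricted number of paths has $p^*=1/(2\beta)$.

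**Key words:** *stochastic user equilibrium; convex model; probit model; weibit model; uniqueness; PPAD-hardness*

**Mathematics Subject Classification:** *90B20; 90C33; 68Q17*

## 1 Introduction

Daganzo and Sheffi (1977) [5] introduced the stochastic user equilibrium (SUE) to describe travelers who misperceive travel times. Its computation usually relies on optimization. Sheffi and Powell (1982) [18] gave a nonconvex formulation in the link flows, and Daganzo (1982) [4] gave a convex one in the link times. Zhang, Zhang and Xiu (2019) [20] solved the convex model of the logit-based SUE by a projected conjugate gradient method. They stressed the role of convexity and called for efficient algorithms for the extensions of the SUE. Bagchi and Boyles (2026) [1] recently developed faster methods for the logit case.

The convex model needs additive errors, and so does the standard sufficient condition for uniqueness; see Cantarella (1997) [2]. Many realistic models are not additive. In the probit model the variance of a link is naturally proportional to its travel time [17, Chapter 11], and for equilibrium computation it is usually frozen at the free-flow value. In the weibit model of Castillo et al. (2008) [3] the errors are multiplicative. Kitthamkesorn and Chen (2013) [12] obtained a convex program for it by making path costs products of link costs. Nakayama and Chikaraishi (2015) [15] studied equilibria for a family that joins logit and weibit.

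Are such modifications merely convenient, or are they necessary? For deterministic equilibria with heterogeneous users, Milchtaich (2005) [14] characterized uniqueness by the network topology, and Klimm and Warode (2020) [13] proved PPAD-completeness for atomic splittable games with player-specific costs. Those results concern users with different cost functions. In our setting all travelers face the same separable, increasing costs, and only the choice model varies. To our knowledge, neither an exact uniqueness criterion nor a PPAD-hardness result was known in this setting.

We answer the question for the two standard types of SUE model, with prescribed path sets and BPR costs of exponent $p$.

- **Link-based perception.** Among independent link perceptions with smoothly varying densities, the convex model covers exactly the laws that give uniqueness on every network. Every other law gives multiple equilibria and PPAD-hardness (Theorem 3.5).
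- **Path-based rules.** Every family of positive $C^1$ choice rules has an exact uniqueness threshold $p^*\in[0,\infty]$ (Theorem 4.5). Below it, polynomially many loadings suffice, although no convex model is assumed (Theorem 5.2). Above it, closed-form families with a nonsymmetric Jacobian are PPAD-hard (Theorem 6.3). Nonsymmetry is automatic if paths are substitutes and $p^*<\infty$.

The paper proceeds as follows. Section 2 formulates the models. Section 3 treats link-based perception. Section 4 finds the threshold for path-based rules. Sections 5 and 6 treat computation below and above it. Section 7 applies the results to the weibit model.

## 2 SUE Model Formulation

A network has a set $\mathcal A$ of $m$ links and a set $\mathcal W$ of origin-destination (OD) pairs. Each $w\in\mathcal W$ has a demand $D_w>0$ and, as in [20], a prescribed finite set $\mathcal K_w$ of available paths. Every link lies on some path. We identify a path with its set of links. Any family of such sets can be drawn in a directed graph by adding connectors, which have zero time and no perception error and are not counted in $\mathcal A$. An OD pair whose only path is one link gives *captive demand* on that link.

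All links have Bureau of Public Roads (BPR) costs with a common exponent $p>0$:
$$t_a(x_a)=t_a^0+b_ax_a^p,\qquad t_a^0,\ b_a>0. \tag{2.1}$$
Given positive link times $\mathbf t$, a choice model splits each demand among its paths. The resulting link flow vector $Y(\mathbf t)$ is the *loading*. An SUE is a solution of $\mathbf x=Y(\mathbf t(\mathbf x))$, and one exists by Brouwer's theorem. For $0<\epsilon<1$, a vector $\mathbf x\ge0$ is an *$\epsilon$-SUE* if
$$\|\mathbf x-Y(\mathbf t(\mathbf x))\|_\infty\le\epsilon .$$

Let $\bar D=\sum_wD_w$. We write $U\ge2$ for a common bound on $\bar D$, on all $t_a^0$, $1/t_a^0$ and $b_a$, and on the maximum-norm Lipschitz constant of $Y$ on $\prod_a[t_a^0,t_a(\bar D)]$. Upper bounds count loadings in exact arithmetic. The choice model and $p$ are fixed, and constants may depend on them.

**Link-based perception.** A *perception law* is a family of probability densities $f_t$ on $\mathbb R$, $t>0$, where $f_t$ has mean $t$. We assume that $t\mapsto f_t$ is continuously differentiable for the norm $\int(1+|u|)|f(u)|\,du$. A traveler perceives the link times independently, with densities $f_{t_a}$, and takes the path that appears shortest. The law is *additive* if $f_t(t+\cdot)$ does not depend on $t$. The normal and gamma laws with variance proportional to $t$, and the multiplicative lognormal law, satisfy our assumption and are not additive.

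**Path-based rules.** A *rule* is a $C^1$ map $P$ from path costs $\mathbf c\in(0,\infty)^n$ to strictly positive probability vectors, where $c_k$ is the sum of the link times on path $k$. We fix a family $\mathcal P$ of rules that contains the one-path rule. Each OD pair follows some rule of $\mathcal P$.

Both hardness proofs start from the following problem. A *sign circuit* on a node set $V$ consists of affine forms
$$L_v(\zeta)=\sum_{u\ne v}M_{vu}\zeta_u+d_v,\qquad M_{vu}\in\{0,\pm1\},\quad d_v\in\{0,-1,\pm\tfrac12\}.$$
Each row and column of $M$ has at most two nonzero entries, and the nonzero entries of a row are equal. A *solution* is a vector $\zeta\in[-1.1,1.1]^V$ such that, for all $v$,
$$L_v(\zeta)\ge0.1\ \Rightarrow\ \zeta_v\ge0.9,\qquad L_v(\zeta)\le-0.1\ \Rightarrow\ \zeta_v\le-0.9 .$$

**Lemma 2.1.** *Solving sign circuits is PPAD-hard.*

*Proof.* In the Pure-Circuit problem, every node is the output of one gate and must receive a value in $\{0,1,\bot\}$. A NOT gate negates an input in $\{0,1\}$. A NOR gate outputs $1$ on $(0,0)$, and outputs $0$ if some input is $1$. A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$, and it copies an input in $\{0,1\}$ to both. This problem is PPAD-complete on loopless circuits with in- and out-degrees at most two [6, Corollary 2.3].

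Use the form $-\zeta_u$ for NOT, the form $-\zeta_u-\zeta_{u'}-1$ for NOR, and the forms $\zeta_u\pm\frac12$ for PURIFY. Read $\zeta_v\ge0.9$ as $1$, $\zeta_v\le-0.9$ as $0$, and anything else as $\bot$. Then every solution satisfies all gates. □

## 3 The Limit of the SUE Convex Programming

We begin with a standard cutting-plane argument, in a form that Section 5 will also use.

**Lemma 3.1.** *Let $0\le\lambda<1/p$, and suppose that for all positive $\mathbf t,\mathbf t'$,*
$$\sum_a\big(t_a^{1+\lambda}-t_a'^{\,1+\lambda}\big)\big(t_a^{-\lambda}Y_a(\mathbf t)-t_a'^{\,-\lambda}Y_a(\mathbf t')\big)\le0. \tag{3.1}$$
*Then an $\epsilon$-SUE can be found with $O(m^2\log(mU/\epsilon))$ loadings.*

*Proof.* Use the variables $z_a=t_a(x_a)^{1+\lambda}$, which range over a box $B$ as $\mathbf x$ ranges over $[0,\bar D]^m$. Put $G_a(\mathbf z)=t_a^{-\lambda}(x_a-Y_a(\mathbf t))$, and mark an SUE by stars. For $x>x'$ we have $t_a(x)/t_a(x')\le(x/x')^p$. Hence the arithmetic-geometric mean inequality gives
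$$x\,t_a(x)^{-\lambda}-x'\,t_a(x')^{-\lambda}\ge(1-p\lambda)\,t_a(x)^{-\lambda}(x-x').$$
Together with (3.1) and the Hölder continuity of (2.1), this shows that $\langle G(\mathbf z),\mathbf z-\mathbf z^*\rangle\ge(\varrho/U)^{O(1)}$ whenever $\|\mathbf t-\mathbf t^*\|_\infty\ge\varrho$, for $0<\varrho<1$.

At such a point, the cut $\langle G(\mathbf z),\mathbf z'-\mathbf z\rangle\le0$ retains the set $\mathbf z^*+\vartheta(B-\mathbf z^*)$, where $\vartheta=(\varrho/mU)^{O(1)}$. This set has relative volume $\vartheta^m$. Therefore the ellipsoid method [9] queries a point with $\|\mathbf t-\mathbf t^*\|_\infty<\varrho$ within $O(m^2\log(m/\vartheta))$ steps. For a suitable $\varrho=(\epsilon/U)^{O(1)}$, the vector $Y(\mathbf t)$ is then an $\epsilon$-SUE. One extra loading per query detects this. □

For a perception law, let $S_k(t)$ be the expected minimum of $k$ independent variables with density $f_t$. The expected minimum is a bounded symmetric multilinear form in the $k$ densities. It is therefore a $C^1$ function of the $k$ means, and each partial derivative at $(t,\dots,t)$ equals $S_k'(t)/k$. The next lemma rests on an observation that goes back to Hoeffding [11].

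**Lemma 3.2.** *If the law is not additive, there are $k\ge2$ and a rational $h>0$ with $\kappa:=S_k'(h)-1\ne0$.*

*Proof.* If $q_t$ is the quantile function of $f_t(t+\cdot)$, then
$$S_k(t)-t=k\int_0^1q_t(u)(1-u)^{k-1}du .$$
An integrable function on $[0,1]$ is determined by its moments. So if all functions $S_k(t)-t$ were constant, the law would be additive. Continuity of $S_k'$ lets us take $h$ rational. □

Thus a block of $k$ parallel links and a single link respond differently to the same increase in time. A traveler who compares the two reacts to congestion, yet places the same total flow on these links whichever is chosen. We use this to transmit signals in one direction only.

Given a sign circuit, we build a network with small rational parameters $\alpha,g>0$ and a large integer $N$. Each node $v$ has a *pool* of $N$ groups of $k+1$ links, all with cost $h+gx^p$. It also has a population of travelers of total demand $k+1$. A traveler of $v$ draws a *type* by making the following choices independently.

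- In every group of every pool $u$ with $M_{vu}\ne0$, one uniformly random link is called *single*. The other $k$ links form a parallel *block*.
- Each link of pool $v$ is *marked* with probability $\alpha/(k+1)$.

The traveler chooses between two branches. Branch 1 passes through all the blocks in series, and branch 2 through all the single links. One of the two, depending only on $v$, is the *writing branch*, and it also passes through the marked links. Finally, branch $i$ passes through $N$ *offset links*, used only by population $v$, with cost $\theta_{v,i}+g^2x^p$. The $\theta_{v,i}$ will lie in a fixed compact subset of $(0,\infty)$.

Each type is an OD pair, with demand $k+1$ times its probability. Each link of pool $u$ also receives captive demand $2-\#\{v:M_{vu}\ne0\}$.

All loadings and all $\epsilon$-SUEs lie in $K=[0,3k+6]^{\mathcal A}$. For $\mathbf x\in K$, let $Z_v$ be the perceived cost of the writing branch minus that of the other branch, for a traveler of random type. Here each block contributes its perceived minimum. Put $\pi_v(\mathbf x)=\Pr(Z_v<0)$. The constants in the next two proofs do not depend on $\alpha$, $g$, $N$ or the circuit.

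**Lemma 3.3.** *Uniformly for $\mathbf x\in K$ and links $a$ of pool $v$, as $N\to\infty$,*
$$Y_a(\mathbf t(\mathbf x))=2+\alpha\pi_v(\mathbf x)+O(g)+o(1). \tag{3.2}$$

*Proof.* Consider a population $v'$ with $M_{v'v}\neq0$. Write $Z_{v'}=Z'+Z''$, where $Z'$ is the contribution of the group containing $a$. The two terms are independent, and $\mathbb E|Z'|=O(1)$.

The term $Z''$ includes $N$ independent offset times whose densities lie in a compact subset of $L^1$. By the Kolmogorov–Rogozin inequality [16], $\Pr(|Z''|\le R)=O(N^{-1/2})$ for each fixed $R$. Hence $Z_{v'}$ and $Z''$ have the same sign with probability $1-o(1)$. Up to this error, the chosen branch is independent of everything in the group of $a$.

The link $a$ is single with probability $1/(k+1)$. All densities in its group are within $O(g)$ of $f_h$ in $L^1$, so $a$ is the best link of a block with probability $1/(k+1)+O(g)$. Population $v'$ therefore puts flow $1+O(g)+o(1)$ on $a$, whatever the branch probabilities are.

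The same argument, with $Z'$ the contribution of $a$ alone, shows that population $v$ puts flow $\alpha\pi_v+o(1)$ on $a$. Adding the captive demand gives (3.2). □

For $\zeta\in[-1.1,1.1]^V$, define
$$K(\zeta)=\{\mathbf x\in K:\ |x_a-2-\alpha(1+\zeta_u)/2|\le2\alpha^2\text{ for all }u\text{ and all }a\text{ in pool }u\}.$$

**Lemma 3.4.** *There are $\alpha\le0.01$, an arbitrarily small $g$, and $N$, all independent of the circuit, and a choice of writing branches and offsets, with the following properties. The error in (3.2) is at most $\alpha^2/2$. For $\mathbf x\in K(\zeta)$,*
$$L_v(\zeta)\ge0.1\ \Rightarrow\ \pi_v(\mathbf x)\ge1-\alpha,\qquad L_v(\zeta)\le-0.1\ \Rightarrow\ \pi_v(\mathbf x)\le\alpha .$$

*Proof.* Let $\bar x=2+\alpha/2$. A link of pool $u$ has time
$$h+g\big(\bar x^p+p2^{p-2}\alpha\zeta_u+O(\alpha^2)\big).$$
So each group of pool $u$ contributes
$$S_k(h)-h+\kappa g\big(\bar x^p+p2^{p-2}\alpha\zeta_u+O(\alpha^2)\big)+o(g)$$
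to the expected cost of branch 1 minus that of branch 2. Here $o(g)$ refers to $g\to0$. The marked links contribute $\alpha(h+g\bar x^p)+O(g\alpha^2)$ to $\mathbb EZ_v/N$.

Let the writing branch be branch 1 if $\kappa M_{vu}<0$ for the inputs $u$ of $v$, and branch 2 otherwise. The difference $\theta_{v,1}-\theta_{v,2}$ adjusts the constant term freely. With rational offsets we can thus arrange that
$$\mathbb EZ_v/N=-|\kappa|p2^{p-2}g\alpha\,L_v(\zeta)+O(g\alpha^2)+o(g).$$

Choose $\alpha$, and then $g$, so small that the error is at most half the main term when $|L_v(\zeta)|\ge0.1$, and that the term $O(g)$ in (3.2) is at most $\alpha^2/4$. The variable $Z_v$ is a sum of $O(N)$ independent terms from a uniformly integrable family. The weak law of large numbers therefore holds uniformly, and a large $N$ gives both assertions. □

**Theorem 3.5.** *Fix a perception law as in Section 2 and an exponent $p>0$.*

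*(i) If the law is additive, every network has a unique SUE, and $O(m^2\log(mU/\epsilon))$ loadings suffice to find an $\epsilon$-SUE.*

*(ii) If it is not additive, some networks have $2^{\Omega(m)}$ equilibria, and computing an $\epsilon$-SUE is PPAD-hard for some constant $\epsilon>0$. For each fixed $\delta>0$, this holds on networks in which every OD pair has boundedly many paths of bounded length, and $t_a\le(1+\delta)t_a^0$ at every feasible flow.*

*Proof.* Part (i) is the classical convex case [4, 18]. The total expected minimum perceived cost is concave in $\mathbf t$ and has gradient $Y$. So (3.1) holds with $\lambda=0$. Uniqueness follows because the costs are strictly increasing, and Lemma 3.1 gives the bound.

For (ii), use the network above, with $g$ small enough for the given $\delta$. Its size is linear in that of the circuit, and its data come from a fixed finite set of rationals.

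Let $\mathbf x$ be an $\epsilon$-SUE with $\epsilon=\alpha^2/2$. Then $|x_a-2-\alpha\pi_v|\le\alpha^2$ throughout pool $v$. Define $\zeta_v$ by $x_a=2+\alpha(1+\zeta_v)/2$ for one link $a$ of that pool. We get $|\zeta_v-(2\pi_v-1)|\le2\alpha$ and $\mathbf x\in K(\zeta)$. By Lemma 3.4, $\zeta$ solves the circuit. Lemma 2.1 gives the hardness.

Now take the circuit $L_1=-\zeta_2$, $L_2=-\zeta_1$. For $\zeta=\pm(1,-1)$, Lemma 3.4 shows that $\mathbf x\mapsto Y(\mathbf t(\mathbf x))$ maps the compact convex set $K(\zeta)$ into itself. These two sets are disjoint, and each contains an SUE. Taking $j$ disjoint copies gives $2^j$ equilibria. □

## 4 Uniqueness Threshold for Path-Based Rules

For $P\in\mathcal P$ and a cost vector $\mathbf c$, define
$$Q(\mathbf c)=\Big(\frac{\partial\ln P_k}{\partial\ln c_l}\Big)_{k,l},\qquad\omega_k=\frac{P_kc_k}{\sum_lP_lc_l}.$$
A *test* consists of $P$, $\mathbf c$ and a finitely supported random pair $(k,\sigma)$, where $k$ has law $\omega$ and $\sigma$ is real and not identically zero. For a test, put
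$$u_k=\mathbb E[\sigma\mid k],\qquad\mathbf v=Q(\mathbf c)\mathbf u .$$
One may think of $\sigma$ as the relative change in time at a random point of a trip. Let $\varphi_q(\sigma)=|\sigma|^{q-1}\operatorname{sign}\sigma$, and set
$$\Lambda_q=\sup_{P,\mathbf c}\|Q(\mathbf c)\|_{L^q(\omega)\to L^q(\omega)}\quad(1\le q\le\infty),\qquad
\lambda_q=\sup_{\text{tests}}\frac{\mathbb E[\varphi_q(\sigma)v_k]}{\mathbb E|\sigma|^q}\quad(1<q<\infty).$$
At the endpoints put $\lambda_1=\Lambda_1$ and $\lambda_\infty=\Lambda_\infty$. Tests with $\mathbf u=0$ show that $\lambda_q\ge0$. The threshold is
$$p^*=\Big(\inf_{1\le q\le\infty}\lambda_q\Big)^{-1}. \tag{4.1}$$

This formula involves no network. For $q=2$ the numerator is a positive multiple of the quadratic form of $\nabla P$ at $(c_ku_k)_k$. Hence $p^*=\infty$ whenever all the matrices $\nabla P+\nabla P^T$ are negative semidefinite, as in the logit model.

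For a network, let $H(\mathbf t)=(\partial\ln Y_a/\partial\ln t_b)_{a,b}$ and $\mu_a=t_aY_a(\mathbf t)$.

**Lemma 4.1.** *For every network and every $\mathbf t$, the norm of $H$ on $L^q(\mu)$ is at most $\Lambda_q$. For $1<q<\infty$ and every $\mathbf s$,*
$$\sum_a\mu_a\varphi_q(s_a)(H\mathbf s)_a\le\lambda_q\sum_a\mu_a|s_a|^q. \tag{4.2}$$
*Moreover, if $q\ne2$ and $\lambda_q<\infty$, then $\Lambda_q<\infty$.*

*Proof.* Choose an OD pair $w$, a path $k\in\mathcal K_w$ and a link $a\in k$ with probability proportional to $D_wP_kt_a$. Put $\sigma=s_a$. The law of $a$ is proportional to $\mu$. Conditionally on $w$, either $\sigma=0$ or we have a test. When $\ln\mathbf t$ moves in the direction $\mathbf s$, the derivatives of $\ln c_k$ and $\ln P_k$ are $u_k$ and $v_k$. Hence $(H\mathbf s)_a=\mathbb E[v_k\mid a]$. This gives (4.2). The norm bound follows because conditional expectations are contractions.

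For the last claim we may assume $1<q<\infty$. Let $q'$ be the conjugate exponent, and let $\mathbf u$ and $\psi$ be unit vectors of $L^q(\omega)$ and $L^{q'}(\omega)$. Let $\tau$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb E\tau=0$, while $\mathbb E\varphi_q(\tau)\ne0$ because $q\ne2$.

Given $k$, let $\sigma$ equal $2u_k$ or $r_k\tau$ with equal probabilities, where $r_k$ is chosen so that $\mathbb E[\varphi_q(\sigma)\mid k]=\psi_k$. Then $\mathbb E[\sigma\mid k]=u_k$ and $|r_k|^{q-1}=O(|\psi_k|+|u_k|^{q-1})$. Thus $\mathbb E|\sigma|^q\le C_q$, and so $\mathbb E[\psi_kv_k]\le C_q\lambda_q$. By duality, $\Lambda_q\le C_q\lambda_q$. □

Recall that a $P_0$-matrix has nonnegative principal minors and a $P$-matrix has positive ones. Adding a positive diagonal matrix turns the former into the latter. A subscript $J$ denotes a principal submatrix.

**Lemma 4.2.** *Fix the times of the links outside a set $J$. If $(I/p-H(\mathbf t))_J$ is a $P_0$-matrix for all $\mathbf t$, then the equations $x_a=Y_a$, $a\in J$, have exactly one solution.*

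*Proof.* A solution exists by Brouwer's theorem, and every solution is positive. On the rectangle $\{t_a>t_a^0,\ a\in J\}$, the map $(\ln x_a-\ln Y_a)_{a\in J}$, as a function of $(\ln t_a)_{a\in J}$, has the Jacobian
$$\Big(\operatorname{diag}\frac{t_a}{p(t_a-t_a^0)}-H\Big)_J. \tag{4.3}$$
This is a $P$-matrix. A differentiable map on a rectangle whose Jacobian is everywhere a $P$-matrix is injective [8]. □

For $p>p^*$, each $q$ has its own violating test. We must combine these tests into one finite network. The tool is a positivity lemma of a known type; compare [7].

**Lemma 4.3.** *Let $G_1,\dots,G_r$ be nonzero real Laurent polynomials with $\max_iG_i(X)>0$ for all $X>0$. Suppose that one of them has a positive lowest coefficient and one has a positive highest coefficient. Then there are Laurent polynomials $B_i$ with nonnegative coefficients such that $\sum_iB_iG_i$ is nonzero and has nonnegative coefficients.*

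*Proof.* After multiplication by powers of $X$ and $1+X$, all $G_i$ are polynomials of the same degree $d$ with nonzero constant terms. The functions $\hat G_i=G_i/(1+X)^d$ are continuous in $X/(1+X)\in[0,1]$, and $\sum_i\max(\hat G_i,0)\hat G_i>0$ on this closed interval.

The inequality persists if we replace $\max(\hat G_i,0)$ by its Bernstein polynomial of a large degree $d'$. That polynomial has the form $B_i/(1+X)^{d'}$, where $B_i$ has nonnegative coefficients. So $\sum_iB_iG_i$ is positive on $[0,\infty)$. By the Poincaré–Pólya theorem [10, Theorem 56], its product with a large power of $1+X$ has positive coefficients. □

**Lemma 4.4.** *If $p>p^*$, there are a network and a vector $\mathbf t$ for which $I/p-H(\mathbf t)$ has a negative principal minor.*

*Proof.* Fix $\lambda$ with $1/p<\lambda<\inf_q\lambda_q$. For a test, let $\ell$ range over the positive values of $|\sigma|$, and put
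$$g_\ell=\mathbb E\big[(v_k\operatorname{sign}\sigma-\lambda|\sigma|)\mathbf 1_{|\sigma|=\ell}\big],\qquad g(\gamma)=\sum_\ell g_\ell\,\ell^\gamma .$$

*Step 1: a finite family of tests.* For each $\gamma>0$, some test has $g(\gamma)>0$, because $\lambda_{\gamma+1}>\lambda$.

Since $\Lambda_1>\lambda$, there are $P,\mathbf c,\mathbf u$ with $\mathbb E|v_k|>\lambda\mathbb E|u_k|$ and all $u_k\ne0$. Choose signs $e_k$ with $e_kv_k=|v_k|$. Given $k$, let $\sigma=\delta e_k$ with probability $1-\alpha$, and let $\sigma=(u_k-(1-\alpha)\delta e_k)/\alpha$ otherwise. For small $\alpha$ and $\delta$, the lowest value of $|\sigma|$ is $\delta$, and $g_\delta>0$. For all $\gamma\le0$ we also have
$$\delta^{-\gamma}g(\gamma)\ge(1-2\alpha)\mathbb E|v_k|-\lambda\mathbb E|u_k|-2\lambda\delta>0 .$$

Since $\Lambda_\infty>\lambda$, there are $P,\mathbf c,\mathbf u,k_0$ with $\|\mathbf u\|_\infty<1$ and $v_{k_0}>\lambda$. Let $\sigma=u_k$ for $k\ne k_0$. Given $k_0$, let $\sigma=1$ with a small probability $\alpha$, and let $\sigma=(u_{k_0}-\alpha)/(1-\alpha)$ otherwise. The highest value of $|\sigma|$ is $1$, and $g_1>0$.

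By compactness, we obtain finitely many tests whose functions $g^{(i)}$ satisfy $\max_ig^{(i)}>0$ on $\mathbb R$. One has a positive lowest coefficient and one has a positive highest coefficient. These properties survive small changes of $\mathbf c$, of the conditional probabilities, and of the distinct values $\ell$. We may therefore assume that the costs and conditional probabilities are rational, and that every $\ell$ is an integer power of one number $\rho>1$.

Write $g^{(i)}(\gamma)=G_i(\rho^\gamma)$, and let $B_i=\sum_jB_{ij}X^j$ be given by Lemma 4.3.

*Step 2: the network.* Choose $h>0$ such that all numbers $c_k\Pr(\sigma=\sigma'\mid k)/h$ are integers. For each $B_{ij}>0$ and each sign $\pm$, form a template from test $i$. It has the rule $P$ and the demand $B_{ij}\rho^{-j}/\sum_kP_kc_k$. Its path $k$ consists of $c_k/h$ segments, of which a fraction $\Pr(\sigma=\sigma'\mid k)$ carry the label $\pm\rho^j\sigma'$.

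Number the segments of each template, and let $R$ exceed their number. Create a link $(\ell,r)$ for every label $\ell$ that occurs and every $r\in\mathbb Z/R\mathbb Z$. Make $R$ OD pairs from each template. In the $r$th one, segment number $\iota$ with label $\ell$ is the link $(\ell,\iota+r)$. No link is repeated within an OD pair, and each template segment with label $\ell$ uses each link $(\ell,r)$ exactly once.

Give all links the time $h$, and put $s_{(\ell,r)}=\ell$. For a link $a$ with label $\ell>0$, summing over the segments gives
$$\mu_a\big((H\mathbf s)_a-\lambda s_a\big)=\sum_{i,j}B_{ij}\,g^{(i)}_{\ell\rho^{-j}}\ge0,$$
because the sum is a coefficient of $\sum_iB_iG_i$. Negative labels are symmetric.

On the support $J$ of $\mathbf s$ we thus have $(H\mathbf s)_a=\theta_as_a$ with $\theta_a\ge\lambda>1/p$. So $(I/p-H)_J$ becomes singular when a positive diagonal matrix is added. It is therefore not a $P_0$-matrix. □

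**Theorem 4.5.** *For any family $\mathcal P$ of rules, every network with BPR exponent $p$ has a unique SUE if and only if $p\le p^*$.*

*Proof.* By Lemma 4.1, every real eigenvalue of a principal submatrix of $H$ is at most $\lambda_q$. Indeed, extend an eigenvector by zero and use (4.2), or use the norm bound if $q\in\{1,\infty\}$. For $p\le p^*$ it follows that $I/p-H$ is always a $P_0$-matrix, and Lemma 4.2 applies.

For $p>p^*$, take the network, the times $\mathbf t^\circ$ and the index set $J$ of a negative minor from Lemma 4.4. Choose $t_a^0$ close to $0$ for $a\in J$, and close to $t_a^\circ$ otherwise. Choose $b_a$ so that $t_a(Y_a(\mathbf t^\circ))=t_a^\circ$.

Then $Y(\mathbf t^\circ)$ is an SUE at which the full matrix (4.3) has negative determinant. So it is a zero of $\mathbf x-Y(\mathbf t(\mathbf x))$ of index $-1$. This map has degree $1$ on $(0,\bar D+1)^m$, and hence it has another zero. □

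## 5 Path-Following Method Below the Threshold

Let $p<p^*$, and fix $q$ with $\lambda_q<1/p$. The case $q=2$ will follow from Lemma 3.1. For $q\ne2$, Lemma 4.1 gives $\Lambda:=\Lambda_q<\infty$. In the spirit of interior-point methods, we add a background flow $e^\nu/t_a$ to each link and let it decrease.

With $\mathbf s=\ln\mathbf t$, put
$$\Psi_a(\mathbf s,\nu)=\ln\big(Y_a(e^{\mathbf s})+e^{\nu-s_a}\big),\qquad W_a=1+e^{-\nu}\mu_a=e^{s_a+\Psi_a-\nu}.$$
Define the local norm $\|\mathbf u\|_{\mathbf s,\nu}=(\sum_aW_a|u_a|^q)^{1/q}$, or the maximum norm if $q=\infty$. It dominates the maximum norm. Differentiation gives
$$\partial_{\mathbf s}\Psi=\operatorname{diag}(1-1/W)H-\operatorname{diag}(1/W),\qquad\partial_\nu\Psi=1/W .$$
By Lemma 4.1, in the local norm we have $\|\partial_{\mathbf s}\Psi\|\le\Lambda+1$ and $\|\partial_\nu\Psi\|\le m$.

There are constants $\eta\in(0,1]$ and $\chi\in(0,\frac12)$, depending only on $\mathcal P$, $p$ and $q$, such that
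$$\|I+\eta\,\partial_{\mathbf s}\Psi\|\le(1-2\chi)(1+\eta/p). \tag{5.1}$$
For $q\in\{1,\infty\}$, the left side is at most $1+\eta\lambda_q$. For other $q$, (4.2) gives $\sum_aW_a\varphi_q(u_a)(\partial_{\mathbf s}\Psi\,\mathbf u)_a\le\lambda_q$ for unit vectors $\mathbf u$. We also have the elementary inequality
$$|a+b|^q\le|a|^q+q\varphi_q(a)b+C\big(|b|^q+\mathbf 1_{q>2}|a|^{q-2}b^2\big).$$
With Hölder's inequality, these bound the left side of (5.1) by $1+\eta\lambda_q+O(\eta^{\min(q,2)})$. So a small $\eta$ works.

**Algorithm 5.1.** The path-following algorithm for $q\ne2$.

**Data:** Put $r=\chi/(8\Lambda+16)$, $\gamma=\chi r/(2m)$ and $e^{\nu_0}=2U(2mU/r)^{p+1}$. Solve $x_a^{(0)}t_a(x_a^{(0)})=e^{\nu_0}$ for each $a$. Set $n=0$.

**Step 1.** Put $\mathbf s^{(n)}=\ln\mathbf t(\mathbf x^{(n)})$ and compute the loading. Stop if $\mathbf x^{(n)}$ is an $\epsilon$-SUE.

**Step 2.** For each $a$, let $x_a^{(n+1)}$ be the positive root of
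$$\ln t_a(x)+\eta\ln x=s_a^{(n)}+\eta\Psi_a(\mathbf s^{(n)},\nu_n). \tag{5.2}$$

**Step 3.** Put $\nu_{n+1}=\max\{\nu_n-\gamma,\ \ln(\epsilon/2U)\}$, increase $n$ by one, and return to Step 1.

**Theorem 5.2.** *If $p<p^*$, an $\epsilon$-SUE can be found with $O(m^2\log(mU/\epsilon))$ loadings. If $\lambda_q<1/p$ for some $q\ne2$, Algorithm 5.1 needs only $O(m\log(mU/\epsilon))$ loadings.*

*Proof.* Suppose first that $\lambda:=\lambda_2<1/p$. Move along a segment in the variables $z_a=t_a^{1+\lambda}$, and let $\mathbf s$ be the velocity of $\ln\mathbf t$. The derivative of $\sum_a\dot z_at_a^{-\lambda}Y_a$ is
$$(1+\lambda)\sum_a\mu_as_a\big((H\mathbf s)_a-\lambda s_a\big)\le0 .$$
Hence (3.1) holds, and Lemma 3.1 applies.

Now let $q\ne2$. The elasticity of $t_a$ lies in $[0,p]$. So the map from the right side of (5.2) to $s_a^{(n+1)}$ is Lipschitz with constant $(1+\eta/p)^{-1}$. Put
$$\delta_n=\|\mathbf s^{(n+1)}-\mathbf s^{(n)}\|_{\mathbf s^{(n)},\nu_n}.$$
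Initially $x_a^{(0)}\ge2mU/r$, so $\Psi_a-\ln x_a^{(0)}=\ln W_a\le r/(2m)$ and $W_a\le2$. This gives $\delta_0\le r$.

Assume $\delta_n\le r$, and let $\mathbf u=\mathbf s^{(n+1)}-\mathbf s^{(n)}$. Parametrize the segment from $(\mathbf s^{(n)},\nu_n)$ to $(\mathbf s^{(n+1)},\nu_{n+1})$ by $[0,1]$. The derivative of each $\ln W_a$ has modulus at most $(\Lambda+2)\|\mathbf u\|+\gamma$, in the current local norm. This is at most $\chi/2$ as long as $\|\mathbf u\|\le2r$. Since $e^{\chi/2}<2$, continuity shows that the bound holds on the whole segment. So all local norms on the segment agree within a factor $e^{\chi/2}$.

Integrating (5.1) along the segment now gives
$$\delta_{n+1}\le e^\chi(1-2\chi)\delta_n+e^{\chi/2}m(\nu_n-\nu_{n+1})\le(1-\chi)\delta_n+2m(\nu_n-\nu_{n+1})\le r .$$
After $O(m\log(mU/\epsilon))$ steps, $\nu_n$ reaches its final value $\nu$. From then on $\delta_n$ decreases geometrically. By (5.2),
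$$\|\ln\mathbf x^{(n+1)}-\Psi(\mathbf s^{(n+1)},\nu)\|_\infty\le(1/\eta+2\Lambda+2)\,\delta_n .$$
Finally, $0\le e^{\Psi_a}-Y_a\le\epsilon/2$ and $Y_a\le U$. So $O(\log(U/\epsilon))$ further steps produce an $\epsilon$-SUE. □

## 6 Hardness Above the Threshold

A rule has *closed form* if its components are built from the costs and real constants by arithmetic operations, $\exp$ and $\ln$, with every subexpression defined on $(0,\infty)^n$. Such a rule is real analytic and definable in the real exponential field. This structure is o-minimal by Wilkie's theorem [19], so a definable function of one variable has a limit in $[-\infty,\infty]$ at infinity.

In this section all rules have closed form, some rule has a nonsymmetric Jacobian at some point, and $p>p^*$. We build components with distinguished links called *ports*. For the moment we allow *frozen* links, which have constant time.

**Lemma 6.1.** *There is a component with one port, whose other links are frozen or have BPR costs, with the following properties. For every port time $t>0$, the other links have a unique equilibrium, which puts a flow $y(t)$ on the port. There are $A,\Gamma,C>0$, a rational $t^0>0$, a number $h>t^0$ and an odd integer $n\ge3$ such that*
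$$F(t):=A(t-t^0)^{1/p}-y(t)-\Gamma$$
*vanishes on $[t^0,\infty)$ only at $h$, and $F(t)=C(t-h)^n+O(|t-h|^{n+1})$.*

*Proof.* Among all networks, times $\mathbf t^\circ$ and sets $J$ with $\det(I/p-H(\mathbf t^\circ))_J<0$, choose one with $|J|$ minimal. Lemma 4.4 shows that such a choice exists. Take any link of $J$ as the port, let $J'$ be the rest of $J$, and freeze the links outside $J$ at $\mathbf t^\circ$.

Choose small rational free-flow times on $J$, so that (4.3) has negative determinant at $\mathbf t^\circ$. Let $t^0$ be that of the port. Choose $b_a$ on $J'$ so that $t_a(Y_a(\mathbf t^\circ))=t_a^\circ$.

By minimality, $(I/p-H(\mathbf t))_{J'}$ is a $P_0$-matrix for *all* $\mathbf t$. Lemma 4.2 gives a unique equilibrium on $J'$ for each port time, with nonsingular Jacobian. Hence $y$ is positive, bounded, analytic and definable.

Use the variable $\xi=(t-t^0)^{1/p}$, and put $\psi=\xi\,dy/d\xi-y$. At $\mathbf t^\circ$, the Schur complement of the block $J'$ in (4.3) is negative. It equals $d\ln\xi/d\ln t-d\ln y/d\ln t$, so $\psi>0$ at that point.

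As $\xi\to0$, we have $\xi\,dy/d\xi=p(t-t^0)y'(t)\to0$. As $\xi\to\infty$, the same expression has a limit by o-minimality, and the limit is $0$ because $y$ is bounded. So $\psi$ attains a positive maximum $\Gamma$, at some time $h>t^0$.

The analytic function $(y+\Gamma)/\xi$ has derivative $(\psi-\Gamma)/\xi^2\le0$ and is not constant. It is therefore strictly decreasing, and it has a critical point at $h$. Let $A$ be its value there. Then $F$ has the sign of $t-h$, and $F'(h)=0$. Analyticity gives the expansion. □

**Lemma 6.2.** *For each sign, there is a component with two ports $i,j$, and otherwise frozen links, such that at $t_i=t_j=h$,*
$$(\partial Y_i/\partial t_j,\ \partial Y_j/\partial t_i)=(\pm1,0).$$

*Proof.* Take a rule $P$ and costs with all $c_k>2h$. Form an OD pair with disjoint paths, placing port $i$ on path $k$ and port $j$ on path $l$, where $k=l$ is allowed. Complete each path to its prescribed cost with a frozen link. Unit demand gives the pair
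$$(\partial P_k/\partial c_l,\ \partial P_l/\partial c_k).$$
Superposing OD pairs realizes the convex cone generated by all such pairs.

Since $\sum_kP_k=1$, these pairs sum to zero over $(k,l)$. So the cone is a linear subspace, and it is invariant under exchanging coordinates. Some Jacobian is not symmetric, by assumption. Some Jacobian is not skew-symmetric, since otherwise $\lambda_2=0$ and $p^*=\infty$. By analyticity, both facts hold at points with all $c_k>2h$. The subspace therefore contains $(1,-1)$ and $(1,1)$, so it is $\mathbb R^2$. □

**Theorem 6.3.** *Let $\mathcal P$ consist of closed-form rules whose Jacobians are not all symmetric, and let $p>p^*$. For some constant $\epsilon>0$, computing an $\epsilon$-SUE in networks with BPR exponent $p$ is PPAD-hard. This holds even when every OD pair has boundedly many paths of bounded length.*

*Proof.* Take a sign circuit, and choose $r$ with $5^{1/n^r}<1.05$ and $0.05^{1/n^r}>0.95$. Replace each node $v$ by variables $\tau_{v,1},\dots,\tau_{v,r}$, put $\zeta_v=\tau_{v,r}$, and consider the system
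$$\tau_{v,1}^n=L_v(\zeta),\qquad\tau_{v,j+1}^n=\tau_{v,j}\quad(1\le j<r). \tag{6.1}$$
Write it as $\tau_i^n=(\hat M\tau)_i+\hat d_i$.

Suppose these equations hold up to a small enough constant error. Considering the largest coordinate gives $\|\tau\|_\infty\le2$, and hence $|L_v(\zeta)|\le5$. By uniform continuity of the $n$th root, $\zeta_v$ is within $0.03$ of $\operatorname{sign}(L_v)|L_v|^{1/n^r}$. Thus $\zeta$ solves the circuit, even after it is rounded to within $0.01$. It remains to simulate (6.1).

Let $\delta>0$ be small, and put $\eta=C\delta^{n-1}$. For each variable $i$, take a copy of the component of Lemma 6.1. For each $\hat M_{ij}\ne0$, join ports $i$ and $j$ by the component of Lemma 6.2 with that sign, with its demands multiplied by $\eta$. Let $\eta R_i(\mathbf t)$ be the total flow that these connections put on port $i$.

Give port $i$ the BPR cost whose inverse is $(A+\eta A_i)\xi(t)$, where $\xi(t)=(t-t^0)^{1/p}$. Give it the captive demand $\Gamma+\eta\Gamma_i$. Its equilibrium equation is
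$$F(t_i)=\eta\big[R_i(\mathbf t)+\Gamma_i-A_i\xi(t_i)\big].$$
Choose the bounded numbers $A_i$ and $\Gamma_i$ so that, when all port times equal $h$, the bracket has value $\delta\hat d_i$ and zero derivative in $t_i$. With $\Delta=\max_i|t_i-h|$, we obtain
$$F(t_i)=\eta\Big[\sum_j\hat M_{ij}(t_j-h)+\delta\hat d_i+O(\Delta^2)\Big]+O(\delta^{n+1}). \tag{6.2}$$
The constants are independent of the circuit, because degrees are bounded and all port times lie in a fixed compact interval.

The last term in (6.2) allows three further changes. We replace frozen links by BPR links with tiny $b_a$, we replace all data by nearby rationals, and we take an $\epsilon$-SUE instead of an exact one. For fixed $\delta$, there are only finitely many local configurations. In each copy of the component of Lemma 6.1, compactness and uniqueness show that the flow on the port tends to $y(t_i)$, uniformly in $t_i$, as the perturbations tend to zero. So sufficiently small constant perturbations, including $\epsilon$, preserve (6.2).

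On the compact interval of port times, $|F(t)|\ge c|t-h|^n$ for some $c>0$. At a port attaining $\Delta$, (6.2) gives $\Delta^n=O(\delta^{n-1}\Delta+\delta^n)$, and so $\Delta=O(\delta)$. Put $\tau_i=(t_i-h)/\delta$ and divide (6.2) by $C\delta^n$. This yields (6.1) up to an error $O(\delta)$.

A sufficiently small constant $\delta$ completes the reduction. The network has linear size, and its data come from a fixed finite set of rationals. □

**Remark 6.4.** Suppose that paths are substitutes, that is, $\partial P_k/\partial c_l\ge0$ for $k\ne l$. If $\nabla P$ is symmetric, then $-\nabla P$ is a graph Laplacian, because its columns sum to zero. If this holds throughout $\mathcal P$, then $\lambda_2=0$ and $p^*=\infty$. So for closed-form rules with substitutable paths, Theorems 5.2 and 6.3 cover every $p\ne p^*$. We do not determine the complexity at $p=p^*$, or for symmetric rules with finite $p^*$.

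## 7 Application to the Weibit Model

The weibit rules are $P_k=c_k^{-\beta}/\sum_lc_l^{-\beta}$ with $\beta>0$. They have closed form, and their paths are substitutes. We keep the path costs additive in the link times.

**Corollary 7.1.** *(i) For the family of weibit rules of shape $\beta$ with any number of paths, $p^*=1/(2\beta)$. In particular, for $\beta>1/2$, multiple equilibria and PPAD-hardness occur already with affine link costs.*

*(ii) If $\beta\ge1$ and each OD pair has at most $n\ge2$ paths, then $p^*\ge4\beta/(n-1)$.*

*Proof.* We have $v_k=-\beta(u_k-\sum_lP_lu_l)$. Hence $\lambda_\infty=\sup2\beta(1-P_k)=2\beta$.

For $q<\infty$, take one path of cost $1$ and $n-1$ paths of cost $R=(n-1)^{1/\beta}$. Then $P_1=1/2$ and $\omega_1=1/(1+R)$. Let $\sigma=R^{1/q}$ on the first path and $\sigma=1$ on the others. We get $\mathbb E|\sigma|^q\le2$, while
$$\mathbb E[\varphi_q(\sigma)v_k]=\frac\beta2\,(R^{1/q}-1)\,\frac{R-R^{1-1/q}}{1+R}\to\infty\qquad(n\to\infty).$$
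So $\lambda_q=\infty$ for all $1\le q<\infty$. This proves (i), by Theorems 4.5 and 6.3 and Remark 6.4.

For (ii), put $\bar c=\sum_kP_kc_k$, $z_k=\bar c/c_k$ and $\Theta=\bar c\sum_kP_k/c_k$. Under $\omega$ we have $\mathbb Ez=1$, $\mathbb Ez^2=\Theta$ and $\sum_lP_lu_l=\mathbb E[zu]$. The quadratic form $\mathbb E[u]\,\mathbb E[zu]$ is at most $\frac12(1+\sqrt\Theta)\,\mathbb Eu^2$. Therefore
$$\mathbb E[\sigma v_k]\le\tfrac\beta2(\sqrt\Theta-1)\,\mathbb Eu^2\le\tfrac\beta4(\Theta-1)\,\mathbb E\sigma^2 .$$
Let $y_{kl}=\frac12\ln(c_k/c_l)$. Since $\beta|\sinh y|\le|\sinh\beta y|$ for $\beta\ge1$,
$$\Theta-1=\sum_{k<l}4P_kP_l\sinh^2y_{kl}\le\beta^{-2}\sum_{k<l}(P_k-P_l)^2\le\frac{n-1}{\beta^2}.$$
Thus $\lambda_2\le(n-1)/(4\beta)$. □

For the usual exponent $p=4$, the weibit-based SUE is therefore unique on every network with at most $\beta+1$ paths per OD pair. For $\beta>1/8$ and a sufficiently large fixed number of paths, approximating it is PPAD-hard.

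## References

[1] D. Bagchi and S. D. Boyles, Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms, arXiv:2605.21843, 2026.

[2] G. E. Cantarella, A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand, *Transport. Sci.* 31 (1997) 107–128.

[3] E. Castillo, J. M. Menéndez, P. Jiménez and A. Rivas, Closed form expressions for choice probabilities in the Weibull case, *Transport. Res. B-Meth.* 42 (2008) 373–380.

[4] C. F. Daganzo, Unconstrained extremal formulation of some transportation equilibrium problems, *Transport. Sci.* 16 (1982) 332–360.

[5] C. F. Daganzo and Y. Sheffi, On stochastic models of traffic assignment, *Transport. Sci.* 11 (1977) 253–274.

[6] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos, Pure-Circuit: Strong inapproximability for PPAD, in *Proc. FOCS*, 2022; arXiv:2209.15149.

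[7] M. Einsiedler, R. Mouat and S. Tuncel, When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?, *Monatsh. Math.* 140 (2003) 267–283.

[8] D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, *Math. Ann.* 159 (1965) 81–93.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[11] W. Hoeffding, On the distribution of the expected values of the order statistics, *Ann. Math. Statist.* 24 (1953) 93–100.

[12] S. Kitthamkesorn and A. Chen, A path-size weibit stochastic user equilibrium model, *Transport. Res. B-Meth.* 57 (2013) 378–397.

[13] M. Klimm and P. Warode, Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians, in *Proc. SODA*, 2020.

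[14] I. Milchtaich, Topological conditions for uniqueness of equilibrium in networks, *Math. Oper. Res.* 30 (2005) 225–244.

[15] S. Nakayama and M. Chikaraishi, Unified closed-form expression of logit and weibit and its extension to a transportation network equilibrium assignment, *Transport. Res. B-Meth.* 81 (2015) 672–685.

[16] B. A. Rogozin, An estimate for concentration functions, *Theory Probab. Appl.* 6 (1961) 94–97.

[17] Y. Sheffi, *Urban Transportation Networks*, Prentice-Hall, 1985.

[18] Y. Sheffi and W. B. Powell, An algorithm for the equilibrium assignment problem with random link times, *Networks* 12 (1982) 191–207.

[19] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996) 1051–1094.

[20] C. Zhang, Q. Zhang and N. Xiu, Solving the logit-based stochastic user equilibrium using modified projected conjugate gradient method via convex model, *Pac. J. Optim.* 15 (2019) 91–110.
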